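# Eliminating Many Fixed Effects in Generalized Linear Mixed Models with Bounded Cluster Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear mixed model, restricted maximum likelihood (REML) estimates variance components at rate $d^{-1/2}$, where $d$ measures the residual degrees of freedom, however many fixed effects there are. We determine how much of this property survives for count and binary data with normal random effects and bounded cluster sizes. For Poisson models with nested or crossed random effects and a deterministic design of any rank, we construct an estimator with rate $d^{-1/2}n^{O(1/\log\log n)}$. A matching lower bound shows that the extra factor is unavoidable. In replicated Poisson designs, exact error contrasts and root-$n$ estimators exist if and only if the rows of the design satisfy an integer linear relation. In stratified logistic models, no uniformly consistent estimator exists for any fixed cluster and stratum sizes.

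## 1. Introduction

In a linear mixed model (LMM), REML estimates the variance components from error contrasts, whose distribution is free of the fixed effects [20]. This matters most when the number $p$ of fixed effects is large. Maximum likelihood (ML) can then be inconsistent [19], while Jiang [12] proved consistency and asymptotic normality of REML without bounding $p$.

A generalized linear mixed model (GLMM) has no evident error contrasts. Substitutes have been built from integrated likelihood [23], linearization [5], score correction [16] and modified profile likelihood [1]; see [17] for a review. Jiang, Wand and Bhaskaran [13] developed large-cluster asymptotics for ML. Gao, Mo and Lyu [11] studied integrated-likelihood REML with fixed $p$ and diverging cluster sizes, where it is asymptotically equivalent to ML. They asked whether the advantage found in [12] reappears when $p$ grows. We study the question behind theirs: can *any* method remove an unrestricted number of fixed effects from a GLMM? We keep cluster sizes bounded, so the model is not approximately linear.

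Existing work on incidental parameters does not answer this question. Modified profile likelihood [22], approximate functional differencing [8] and approximate operator inversion [2] need a growing number of observations per nuisance parameter. Functional differencing [3, 4] describes exact nuisance-free moments, but informative ones need not exist, as Chamberlain [7] showed for slopes in binary panels. Proportional-dimension corrections such as [24] rely on a known type of random design.

Let the responses $y_1,\dots,y_n$ be independent given the linear predictor $\eta$, with

$$
y_i\mid\eta\sim\mathrm{Poisson}(e^{\eta_i}),\qquad \eta=X\beta+\sum_{l=1}^L Z_l\alpha_l,\qquad \alpha_l\sim N(0,\theta_lI)\ \text{independently}. \tag{1}
$$

Here $X$ is a deterministic $n\times p$ matrix of rank $p$, and $Z_l$ is the incidence matrix of the $l$th random factor. Write $\mu=X\beta$, $V_l=Z_lZ_l^\top$ and $\Sigma=\sum_l\theta_lV_l$. Let $Q$ project onto the orthogonal complement of the columns of $X$, and put

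$$
J=\{\operatorname{tr}(QV_lQV_{l'})\}_{l,l'\le L},\qquad d=\lambda_{\min}(J),\qquad \kappa_n=n^{1/\log\log n}.
$$

With bounded clusters, $J$ is comparable to the REML information in the LMM $y=\eta+N(0,I)$. The benchmark rate is therefore $d^{-1/2}$.

We make four contributions. First, in model (1) the benchmark is attained up to a power of $\kappa_n=n^{o(1)}$, with no sparsity, leverage or distributional assumption on $X$. To our knowledge, even consistency was not known at this generality. Second, a power of $\kappa_n$ is necessary. Third, we characterize the replicated designs that admit exact error contrasts. Fourth, we show that the first result has no counterpart for binary data.

Several of our tools are borrowed. The arrival-time representation of counts appears in [10], and our quadratic equations are those of Rao [21]. Iterated bias removal is used in [2, 8]. The pairing of nearly unbiased estimation with moment-matching priors follows [6, 15], and the link between exact moments and spans of likelihood ratios is explained in [3, 4]. Integer relations underlie [9] and the moment equations of [14].

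Section 2 states the results, Section 3 describes the estimator, and Section 4 discusses limitations. The Appendix contains all proofs.

## 2. Asymptotic Results

We write $|\cdot|$ for the Euclidean norm and $|\cdot|_\infty$ for the maximum norm. The constants $L,m,\theta_\pm,B,M$ below are fixed. Everything else may vary with $n$.

**Condition A**

1. Each row of each $Z_l$ has one entry equal to one and the others zero. Each column has between $1$ and $m$ ones.
2. The parameters satisfy $\theta\in\Theta=[\theta_-,\theta_+]^L$ and $|X\beta|_\infty\le B$, where $0<\theta_-<\theta_+$ and $B>0$.
3. We have $d>0$ and $\operatorname{tr}(QV_l)\le Md$ for every $l$.

Condition A1 allows nested and crossed factors. Since $\operatorname{tr}(QV_l)\le n$, Condition A3 holds whenever $d\ge n/M$. It therefore covers every design whose benchmark rate is $n^{-1/2}$.

Condition A3 also holds for every random-intercept model with $g$ clusters and $p<g$ cluster-level covariates. In that case $Z_1^\top QZ_1$ has $g-p$ nonzero eigenvalues, all in $[1,m]$, so we can take $M=1$ and $d\asymp g-p$.

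**Theorem 1.** *Suppose model (1) and Condition A hold. There are $C$ and $n_0$, depending only on the fixed constants, such that the estimators of Section 3 satisfy*

$$
P\big(|\hat\theta-\theta|>\kappa_n^C\,d^{-1/2}\big)\le\kappa_n^{-1}\qquad(n\ge n_0).
$$

*If also $d\ge\kappa_n^C$, then for every $w\in\mathbb R^p$,*

$$
P\Big(|w^\top(\hat\beta-\beta)|>\kappa_n^C\{w^\top(X^\top X)^{-1}w\}^{1/2}\Big)\le\kappa_n^{-1}.
$$

In the next three theorems $L=1$. Infima range over all estimators, and suprema range over the parameters allowed by Condition A2.

**Theorem 2.** *Consider model (1) with $Z_1=I_n$, and fix $\gamma\in(0,1)$. There is $c>0$ with the following property. For all large $n$ and every integer $d\in[n^\gamma,n/\kappa_n]$, some design of rank $n-d$, containing an intercept, has*

$$
\inf_{\hat\theta}\sup_{\beta,\theta}P\big(|\hat\theta-\theta|\ge\kappa_n^c\,d^{-1/2}\big)\ge\tfrac14 .
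$$

A *replicated design* has $Z_1=I_n$ and $X=I_N\otimes X_0$. It consists of $N$ strata of $r$ counts, each stratum having its own coefficients. The mean vector of the linear predictor in a stratum ranges over $\mathcal M=\operatorname{col}(X_0)\cap[-B,B]^r$.

**Theorem 3.** *Consider model (1) with a replicated design, where $X_0$ is fixed, contains an intercept and has rank less than $r$. The following are equivalent.*

(i) *$X_0^\top c=0$ for some nonzero $c\in\mathbb Z^r$.*

(ii) *For some $\theta\in\Theta$, there is a nonzero function $f$ of the counts in one stratum, with finite variance at $\mu=0$, such that $E_{\mu,\theta}f=0$ for all $\mu\in\mathcal M$.*

(iii) *Some estimator satisfies $\hat\theta-\theta=O_p(N^{-1/2})$ uniformly in $(\beta,\theta)$.*

For binary data, take $N$ strata, each with $r$ clusters of $m$ conditionally independent responses, and suppose

$$
\operatorname{logit}P(y_{sij}=1\mid\alpha)=\beta_s+\alpha_{si},\qquad \alpha_{si}\sim N(0,\theta)\ \text{independently}. \tag{2}
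$$

**Theorem 4.** *In model (2), for every $r$ and $m$ there is $\delta>0$ such that, for all $N$,*

$$
\inf_{\hat\theta}\sup_{\beta,\theta}P\big(|\hat\theta-\theta|\ge\delta\big)\ge\tfrac12 .
$$

Four remarks help to place these results.

1. Theorems 1 and 2 identify the minimax rate on the least favourable design as $d^{-1/2}\exp(t_n\log n/\log\log n)$, with $t_n$ bounded away from zero and infinity. This holds throughout the range of $d$ in Theorem 2.

2. The criterion in Theorem 3 is arithmetic. With three counts per stratum, an intercept, and covariate values $0,1,x$, root-$n$ estimation is possible exactly when $x$ is rational. Theorem 1 gives the rate $n^{-1/2+o(1)}$ for every $x$.

3. When (i) fails, no prior or likelihood adjustment gives a nontrivial stratum score that has finite variance and is exactly unbiased. The flat-prior criterion of [11] is in fact infinite in replicated designs with probability tending to one. Indeed, some stratum has only zero counts, and its likelihood tends to one as its intercept tends to $-\infty$.

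4. Theorem 4 extends to every design whose column space contains the stratum indicators, since (2) is then a submodel. For $r\ge2$, the design in (2) satisfies Condition A with $d\asymp n$. The failure is therefore caused by the response distribution.

## 3. Interpreting and Using the Results

A Poisson count carries a left-censored, noisy observation of its linear predictor (Lemma 1). Normal random effects make expectations entire functions of $\mu$, so the censored part can be recovered by extrapolation. Doing so to order $k$ multiplies the variance by $e^{O(k)}$ and leaves a bias of $e^{O(k)}k^{-k/2}$ (Lemma 2). We take

$$
k=\lceil4\log n/\log\log n\rceil .
$$

Write $i\sim j$ if observations $i$ and $j$ share a random effect, including the case $i=j$. For a trial value $\tau\in\Theta$, Lemma 3 constructs functions $f^\tau(y_i)$ and, for $i\sim j$, $f^\tau_{ij}(y_i,y_j)$. They are nearly unbiased for $\mu_i$ and $\mu_i\mu_j+\Sigma_{ij}$. With $A_l=QV_lQ$, define

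$$
S_l(\tau)=\sum_{i\not\sim j}(A_l)_{ij}f^\tau(y_i)f^\tau(y_j)+\sum_{i\sim j}(A_l)_{ij}f_{ij}^\tau(y_i,y_j). \tag{3}
$$

This imitates the unobservable form $\eta^\top A_l\eta$, whose mean is $(J\theta)_l$.

The bias of (3) is negligible if $\tau$ is near $\theta$. Otherwise its leading term is nonnegative, so minimizing over $\tau$ gives a preliminary estimate. Choose a grid $\mathcal G\subset\Theta$ of $O(k^L)$ points that comes within maximum-norm distance $1/k$ of every point of $\Theta$. The estimator has three steps.

1. Compute $\tilde\theta=J^{-1}\{\min_{\tau\in\mathcal G}S_l(\tau)\}_{l\le L}$.
2. Let $\hat\tau$ be a grid point nearest to $\tilde\theta$ in the maximum norm.
3. Let $\hat\theta$ be the projection of $J^{-1}S(\hat\tau)$ onto $\Theta$, and put $\hat\beta=(X^\top X)^{-1}X^\top\{f^{\hat\tau}(y_i)\}_{i\le n}$.

The transformations do not depend on $X$ or $B$, and no preliminary estimate of $\beta$ is needed.

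## 4. Discussion

The Poisson mixed model retains the main property of REML up to a subpolynomial factor. The logistic mixed model does not.

The results have several limitations. Unlike [11], we assume normal random effects, and the construction uses this essentially. Its constants are large, and we claim neither good performance in moderate samples nor a limiting distribution. For $d\asymp n$, Theorems 1 and 3 give the exponent $1/2$ and show that the exact root-$n$ rate can fail, but they do not determine the subpolynomial factor. Theorem 4 leaves room for positive results on binary data under other designs.

## Appendix: Proofs

The theorems are proved first, using the lemmas in Sections A.5 and A.6. The positive constants $c$ and $C$ may change from line to line.

### A.1. Proof of Theorem 1

Call $\tau$ *close* if $|\tau-\theta|_\infty\le3/k$. Put $\rho(\tau)=1/n$ for close $\tau$, and $\rho(\tau)=e^{-k/2}$ otherwise. Lemma 4 gives numbers $\Delta=\Delta_l(\tau)\in[0,mn\rho(\tau)^2]$ with

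$$
|ES_l(\tau)-(J\theta)_l-\Delta|\le Cd\rho(\tau),\qquad \operatorname{Var}S_l(\tau)\le e^{Ck}(d+\Delta).
$$

We may assume $d\ge1$, since $\Theta$ is bounded. By Chebyshev's inequality, outside an event of probability $Ck^Le^{-k}$, all $l$ and all $\tau\in\mathcal G$ satisfy

$$
|S_l(\tau)-ES_l(\tau)|\le e^{Ck}\sqrt{d+\Delta}\le\Delta/2+e^{C'k}\sqrt d .
$$

Since $d\le J_{11}\le mn$, it follows that

$$
\begin{aligned}
S_l(\tau)-(J\theta)_l&\ge-Cde^{-k/2}-e^{Ck}\sqrt d&&\text{for all }\tau\in\mathcal G,\\
|S_l(\tau)-(J\theta)_l|&\le e^{Ck}\sqrt d&&\text{for close }\tau\in\mathcal G.
\end{aligned} \tag{4}
$$

The grid contains a close point, so $|\tilde\theta-\theta|\le Ce^{-k/2}+e^{C_*k}d^{-1/2}$ for some constant $C_*$.

If $d\ge e^{(2C_*+2)k}$, this is at most $1/k$ for large $n$. Then $\hat\tau$ is close, and (4) gives $|\hat\theta-\theta|\le e^{Ck}d^{-1/2}$. For smaller $d$, the same bound holds after enlarging $C$, because $\Theta$ is bounded. The first assertion follows from $\kappa_n^4\le e^k\le\kappa_n^5$.

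For the second assertion, put $v=X(X^\top X)^{-1}w$. For close $\tau$, Lemma 3 shows that $\sum_iv_i\{f^\tau(y_i)-\mu_i\}$ has mean at most $|v|n^{-1/2}$ in absolute value. Its variance is at most $e^{Ck}|v|^2$, since each observation has at most $Lm$ neighbours under $\sim$. Apply Chebyshev's inequality at all close grid points, and recall that $\hat\tau$ is one of them. Finally, $|v|^2=w^\top(X^\top X)^{-1}w$. ∎

### A.2. Proof of Theorem 2

Let $\theta_0$ be the midpoint of $\Theta$. Let $p_{\mu,\theta}$ be the probability function of one stratum, and let $\|\cdot\|$ denote the norm of $L^2(p_{0,\theta_0})$. Define

$$
\Lambda_{\mu,\theta}=p_{\mu,\theta}/p_{0,\theta_0},\qquad\Lambda_\mu=\Lambda_{\mu,\theta_0}=\prod_i\lambda_{\mu_i}(y_i),\qquad U=\partial_\theta\Lambda_{0,\theta}\big|_{\theta_0},
$$

where $\lambda_t$ is the likelihood ratio of one count. Each ratio is the conditional expectation, given the counts, of a Gaussian likelihood ratio. Thus $\Lambda_\mu$ is an entire $L^2$-valued function of $\mu$, with mean one and $\|\Lambda_\mu\|^2\le e^{|\mu|^2/\theta_0}$.

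By Lemma 5, it suffices to approximate the score $U$ by a signed mixture of the $\Lambda_\mu$, $\mu\in\mathcal M$.

*The design.* Take $d$ strata of size $2r$, with $r$ chosen below, and let

$$
\operatorname{col}(X_0)=\Big\{\mu:\sum_{i\le r}\mu_i=\sum_{i>r}\mu_i\Big\}.
$$

Give each of the other $n-2rd$ observations its own fixed effect. This design contains an intercept and has rank $n-d$.

Let $u_1,u_2$ be the indicator vectors of the two halves of a stratum, normalized to length one. Choose an orthonormal basis $v_1,\dots,v_{2r-1}$ of $\operatorname{col}(X_0)$ with $v_1=(u_1+u_2)/\sqrt2$. The unit normal is $(u_1-u_2)/\sqrt2$, so the heat equation gives

$$
U=\Big[\tfrac12\sum_j\partial_{v_j}^2\Lambda+\tfrac12\partial_{v_1}^2\Lambda\Big]_{\mu=0}-\Xi\otimes\Xi,\qquad \Xi=r^{-1/2}\sum_{i\le r}\lambda_0'(y_i). \tag{5}
$$

The two factors of $\Xi\otimes\Xi$ refer to the two halves, and $\lambda_0'=\partial_t\lambda_t|_{t=0}$. Central differences with step $1/r$ approximate the bracket within $C/r$. They define a signed measure on $\mathcal M$ with mass zero and total variation at most $Cr^3$.

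*Approximating $\Xi$.* Let $w_i\in\mathbb R^r$ have $i$th entry $1$ and all other entries $-1/(r-1)$, so that its entries sum to zero. Put

$$
\Psi(t)=r^{-1/2}\sum_{i\le r}(\Lambda_{tw_i}-1).
$$

Let $a$ be large, let $t_\pm=-a\pm\mathrm i\pi$, and take $r=\lceil e^{C_1a^2}\rceil$. If the constant $C_1$ is large enough, Lemmas 6 and 7 yield

$$
\Big\|\Xi+\frac{\Psi(t_+)-\Psi(t_-)}{2\pi\mathrm i}\Big\|\le Ce^{-a^2/(2\theta_0)}. \tag{6}
$$

Interpolate $\Psi$ at $D$ equally spaced points of $[-B,B]$. Lemma 7 bounds $\|\Psi(t)\|$ by $Ce^{Ca^2}$ on the circle $|t|=10a$. Hermite's contour formula therefore bounds the interpolation error at $t_\pm$ by $Ce^{Ca^2}3^{-D}$. Taking $D=\lceil C_2a^2\rceil$ with $C_2$ large makes this smaller than the bound in (6).

The Lagrange weights at $t_+$ and $t_-$ are complex conjugates, and their moduli are at most $(CaD)^D$. We obtain a real signed measure $\nu_1$, of mass zero and finitely supported in $\{tw_i:|t|\le B,\ i\le r\}$, such that

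$$
\Big\|\Xi-\int\Lambda_\mu\,d\nu_1\Big\|\le Ce^{-a^2/(2\theta_0)},\qquad\|\nu_1\|_{\mathrm{TV}}\le e^{Ca^2\log a}.
$$

The measure $\nu_1\otimes\nu_1$ is supported in $\mathcal M\cap\{|\mu|\le2B\}$, and $\|\Xi\|\le C$. By (5), there is thus a measure $\nu$ of mass zero on this set with

$$
\Big\|U-\int\Lambda_\mu\,d\nu\Big\|\le\varepsilon:=e^{-a^2/(4\theta_0)},\qquad\|\nu\|_{\mathrm{TV}}\le e^{Ca^2\log a}.
$$

*Conclusion.* Set $a^2=c_1\log n/\log\log n$. For small $c_1$ and large $n$,

$$
2r\le\kappa_n,\qquad 2r(1+\|\nu\|_{\mathrm{TV}})\varepsilon^{-2}\le n^{\gamma/4}.
$$

Hence $2rd\le n$, and Lemma 5 applies with $N=d$ and $\delta=c/(\varepsilon\sqrt d)\le n^{-\gamma/4}$.

It remains to place priors on the fixed effects of the other observations. Under $\theta_0+\delta$, set them to zero. Under $\theta_0$, draw them independently from $N(0,\delta)$ conditioned on $[-B,B]$. Without the conditioning the two laws would agree, so these observations add at most $2ne^{-B^2/(2\delta)}=o(1)$ to the total variation distance.

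The two laws of the full data are therefore within distance $1/2$. Any estimator errs by at least $\delta/2$ with probability at least $1/4$ under one of them. Since $\delta/2\ge\kappa_n^cd^{-1/2}$ for some $c>0$, the theorem follows. ∎

### A.3. Proof of Theorem 3

*Suppose (i) holds.* Write $c=u-v$ with $u,v\in\mathbb N_0^r$. We can arrange that $|u|^2\ne|v|^2$, because adding the $i$th coordinate vector to both changes the difference by $2c_i$. The falling factorial $(y)_u=\prod_i(y_i)_{u_i}$ has mean $\exp(u^\top\mu+\theta|u|^2/2)$, and $u^\top\mu=v^\top\mu$ on $\mathcal M$. Thus

$$
f=(y)_ue^{-\theta|u|^2/2}-(y)_ve^{-\theta|v|^2/2}
$$

satisfies (ii). The averages of $(y)_u$ and $(y)_v$ over strata have means bounded away from zero and variances $O(1/N)$, uniformly in the parameters. The ratio of their means is $\exp\{\theta(|u|^2-|v|^2)/2\}$. Taking the logarithm of the ratio of the averages proves (iii).

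*Suppose (i) fails.* Each nonzero integer vector is then orthogonal only to a proper subspace of $\operatorname{col}(X_0)$. As there is an intercept, we can choose $v\in\operatorname{col}(X_0)$ whose entries exceed $1$ and are linearly independent over $\mathbb Q$.

Let $f$ satisfy the moment conditions in (ii). We show that $f=0$. The function $F(\mu)=E_{\mu,\theta}f$ is entire, so $F(-av)=0$ for all $a>0$.

Let $\phi$ be the $N(0,\theta)$ density, and put $P_y(t)=\exp(yt-e^t)/y!$. Restricting the integral to $[0,1]$ shows that a single count satisfies

$$
p_0(y):=\int P_y(t)\phi(t)\,dt\ge c/y!. \tag{7}
$$

Consequently $\sum_y|f(y)|/y!<\infty$, in multi-index notation. The function

$$
H(x)=e^{-\sum_ix_i}\sum_yf(y)x^y/y!=\sum_uH_ux^u
$$

therefore has $\sum_u|H_u|<\infty$, and $E(f\mid\eta)=H(e^\eta)$ when all $\eta_i\le0$. Moreover,

$$
\int_{t\le0}P_y(t)\phi(t+av_i)\,dt\le Cp_0(y),\qquad\int_{t>0}P_y(t)\phi(t+av_i)\,dt\le e^{-a^2/(2\theta)}p_0(y).
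$$

The event $\{\max_i\eta_i>0\}$ thus contributes $O(e^{-ca^2})$ to $F(-av)$. By the Cauchy–Schwarz inequality, the same holds for its contribution to each $Ee^{u^\top\eta}$. Off this event, the terms of $H(e^\eta)$ of degree at least $j$ sum to $O(\max_ie^{j\eta_i})$. Hence, for every $j$, as $a\to\infty$,

$$
0=F(-av)=\sum_{u_1+\dots+u_r<j}H_ue^{\theta|u|^2/2}e^{-a\,u^\top v}+O(e^{-ja}).
$$

The exponents $u^\top v$ are distinct, and only finitely many lie below any bound. If some $H_u$ were nonzero, the one with least exponent would contradict this expansion for large $j$. So $H=0$ and $f=0$, and (ii) fails.

Applying this at $\theta_0$ shows that the span of $\{\Lambda_\mu:\mu\in\mathcal M\}$ is dense in $L^2(p_{0,\theta_0})$. Since $U$ has mean zero, it lies within any $\varepsilon>0$ of a finite combination of the functions $\Lambda_\mu-\Lambda_0$. By Lemma 5, for all large $N$, every estimator errs by at least $c/(\varepsilon\sqrt N)$ with probability at least $1/4$ at some parameter value. The constant $c$ does not depend on $\varepsilon$, so (iii) fails. ∎

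### A.4. Proof of Theorem 4

We use Maillet's theorem [18]: if a formal power series $h=\sum_la_lx^l$ satisfies $P(x,h,h',\dots,h^{(j)})=0$ for a nonzero polynomial $P$, then $|a_l|\le C(l!)^C$ for some $C$.

Put $\pi(t)=e^t/(1+e^t)$ and $M_j(\beta,\theta)=E\pi(\beta+\alpha)^j$. We first show that $M_1,\dots,M_m$, as functions of $\beta\in[-B,B]$ at $\theta=\theta_0$, satisfy no nonzero polynomial relation.

Any such relation would hold on all of $\mathbb R$, by analyticity. Write $\{z/(1+z)\}^j=\sum_lc_{jl}z^l$ near zero. The remainder after the terms with $l<D$ is $O(z^D)$ uniformly over $z\ge0$. So, as $x=e^\beta\to0$, $M_j$ has the asymptotic expansion

$$
\widehat M_j=\sum_lc_{jl}e^{\theta_0l^2/2}x^l .
$$

By uniqueness of asymptotic expansions, these formal series satisfy the same polynomial relation.

The identity $\pi'=\pi-\pi^2$ gives $x\widehat M_j'=j(\widehat M_j-\widehat M_{j+1})$. Thus $\widehat M_1,\dots,\widehat M_m$ arise from $\widehat M_1$ and its first $m-1$ derivatives by an invertible triangular transformation over $\mathbb R(x)$. The relation is then a nontrivial algebraic differential equation for

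$$
\widehat M_1=\sum_{l\ge1}(-1)^{l-1}e^{\theta_0l^2/2}x^l .
$$

These coefficients grow faster than every power of $l!$, which contradicts Maillet's theorem.

Let $\Phi_\theta(\beta)\in\mathbb R^q$ list the monomials of degrees $1,\dots,r$ in $M_1,\dots,M_m$. The probability of each outcome in a stratum is an affine function of $\Phi_\theta(\beta)$, with coefficients free of $\beta$ and $\theta$. We have shown that $\Phi_{\theta_0}([-B,B])$ lies in no affine hyperplane. Choose $b_0,\dots,b_q\in[-B,B]$ with affinely independent images, and let $z$ be the centroid of those images.

By continuity, $z$ is a convex combination of $\Phi_\theta(b_0),\dots,\Phi_\theta(b_q)$ whenever $|\theta-\theta_0|\le\delta$, for some small $\delta>0$. Draw the $\beta_s$ independently with these convex weights. The data then have the same law under $\theta_0-\delta$ and $\theta_0+\delta$, for every $N$. An estimate cannot be at distance less than $\delta$ from both values, which proves the theorem. ∎

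### A.5. Lemmas for the Estimator

Put $K=k^2$. Let $\zeta_i=\log(K/G_i)$, where the $G_i$ are independent Gamma$(K,1)$ variables, independent of everything else. All statements in this section are for sufficiently large $k$.

**Lemma 1.** *Let $h$ be a bounded measurable function on $\mathbb R^q$ that vanishes outside $[\log K,\infty)^q$. There is a function $h^\sharp$ of $q$ counts such that $\|h^\sharp\|_\infty\le\|h\|_\infty$ and*

$$
E\{h^\sharp(y)\mid\eta\}=E\{h(\eta+\zeta)\mid\eta\}.
$$

*It vanishes unless all the counts are at least $K$.*

*Proof.* Regard $y_i$ as the number of points in $[0,1]$ of a Poisson process with rate $e^{\eta_i}$. Its $K$th arrival time is $T_i=G_ie^{-\eta_i}$, so $\eta_i+\zeta_i=\log(K/T_i)$. This is at least $\log K$ exactly when $y_i\ge K$. Given such a count, $T_i$ has the Beta$(K,y_i-K+1)$ law, which is free of $\eta_i$. Take $h^\sharp(y)=E\{h(\eta+\zeta)\mid y,\eta\}$. ∎

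Fix $q\in\{1,2\}$, $R\ge1$ and $0<s_-<s_+$. Let $\mathcal S$ be the set of $q\times q$ covariance matrices with eigenvalues in $[s_-,s_+]$. For $\Omega\in\mathcal S$, define

$$
F_\Omega h(\mu)=Eh(\mu+\xi+\zeta),\qquad\xi\sim N(0,\Omega).
$$

This extends to an entire function of $\mu$. Taking the modulus of the Gaussian density at a complex mean gives

$$
|F_\Omega h(\mu)|\le e^{|\operatorname{Im}\mu|^2/(2s_-)}\,F_\Omega|h|(\operatorname{Re}\mu). \tag{8}
$$

**Lemma 2.** *Let $\Omega_0\in\mathcal S$, and let $h_0$ be real and measurable with $\|h_0\|_\infty\le1$. There is a real function $h$, vanishing outside $[\log K,\infty)^q$, with $\|h\|_\infty\le e^{Ck}$ and the following property. For all $\Omega\in\mathcal S$ and all complex $\mu$ with $|\mu|_\infty\le R$,*

$$
|F_\Omega(h-h_0)(\mu)|\le e^{-k}.
$$

*If $0\preceq\Omega-\Omega_0\preceq(R/k)I$, the bound improves to $e^{Ck}k^{-k/2}$.*

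*Proof.* Let $\mathcal D=\{\mu\in\mathbb C^q:|\mu|_\infty\le\sqrt k\}$. All operators act on bounded measurable complex functions with the supremum norm.

*Step 1: extrapolation.* Given any constant $C_1$, we construct a linear operator $\mathcal E$ of norm at most $e^{Ck}$. Its values vanish outside $[\log K,\infty)^q$, and

$$
\sup_{\Omega\in\mathcal S,\ \mu\in\mathcal D}|F_\Omega(h-\mathcal Eh)(\mu)|\le e^{-C_1k}\|h\|_\infty. \tag{9}
$$

Set $D=\lceil C_2k\rceil$ with $C_2\ge1$, and put

$$
c_0=e^{-1-4/s_-}/8,\qquad s=c_0/\sqrt D,\qquad a=Ds/2 .
$$

Let $Th(w)=h(w-s\mathbf 1)$, and let $\chi$ be the indicator of $[-a,\infty)^q$. Define

$$
\mathcal Eh=\sum_{j=D}^{2D}\binom{2D}{j}T^j(I-T)^{2D-j}(\chi h).
$$

Its norm is at most $9^D$. Every shift that occurs is at least $2a$, so $\mathcal Eh$ vanishes outside $[a,\infty)^q$, and $a\ge\log K$ for large $k$. Expanding $I=\{T+(I-T)\}^{2D}$ gives

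$$
h-\mathcal Eh=(1-\chi)h+(I-T)^Dh_1,\qquad\|h_1\|_\infty\le8^D\|h\|_\infty .
$$

A $D$th difference with step $s$ is at most $s^D$ times the supremum of the $D$th derivative. Apply Cauchy's estimate to $t\mapsto F_\Omega h_1(\mu+t\mathbf 1)$ on circles of radius $\sqrt D$ with real centres. Together with (8), this gives, on $\mathcal D$,

$$
|F_\Omega\{(I-T)^Dh_1\}|\le s^DD!\,D^{-D/2}e^{4D/s_-}8^D\|h\|_\infty\le e^{-D}\|h\|_\infty .
$$

For large $C_2$ we have $\sqrt k\le a/3$. Chernoff's inequality gives $P(\zeta_i<-1)\le e^{-K/2}$. Hence, on $\mathcal D$,

$$
|F_\Omega\{(1-\chi)h\}|\le2e^{k/s_-}\big(e^{-a^2/(18s_+)}+e^{-k^2/2}\big)\|h\|_\infty .
$$

Since $a^2=c_0^2D/4$, a sufficiently large $C_2$ gives (9).

*Step 2: exact matching to order $k$.* Use the coordinates $z_i=e^{\mathrm i\mu_i/\sqrt k}-1$. The polydisc $|z|_\infty\le1/2$ corresponds to a neighbourhood of zero inside $\mathcal D$. Let $c_j(h)$ be the Taylor coefficients of $F_{\Omega_0}h$ in $z$. For multi-indices $j$ of degree at most $k$, Cauchy's estimate gives $|c_j(h)|\le2^k\sup_{\mathcal D}|F_{\Omega_0}h|$.

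For real $\omega$ with $|\omega|_\infty\le\sqrt k$, consider the function

$$
w\mapsto e^{\mathrm i\omega^\top w+\omega^\top\Omega_0\omega/2}\big/Ee^{\mathrm i\omega^\top\zeta}.
$$

Its image under $F_{\Omega_0}$ is $e^{\mathrm i\omega^\top\mu}$. It is bounded by $e^{Ck}$, because

$$
|Ee^{\mathrm i\omega_i\zeta_i}|^{-2}=\Big|\frac{\Gamma(K)}{\Gamma(K-\mathrm i\omega_i)}\Big|^2=\prod_{l\ge0}\Big(1+\frac{\omega_i^2}{(K+l)^2}\Big)\le e^{2\omega_i^2/K}.
$$

Expanding $z^j$ binomially, we obtain functions $e_j$ with $F_{\Omega_0}e_j=z^j$ and $\|e_j\|_\infty\le e^{Ck}$. Put $\Pi h=\sum_{\deg j\le k}c_j(h)e_j$. Then $F_{\Omega_0}(h-\Pi h)$ vanishes to order $k+1$ at zero, and

$$
\|\Pi h\|_\infty\le e^{C_0k}\sup_{\mathcal D}|F_{\Omega_0}h|,
$$

where $C_0$ does not depend on $C_1$.

Take $C_1=C_0+2+1/s_-$. The finite-rank operator $\mathcal R=\Pi(I-\mathcal E)$ then has norm at most $e^{-(2+1/s_-)k}$. Define

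$$
h_2=(I-\mathcal R)^{-1}h_0,\qquad h=\mathcal Eh_2 .
$$

We have $\|h_2\|_\infty\le2$ and

$$
h-h_0=-(I-\Pi)(I-\mathcal E)h_2. \tag{10}
$$

By (8) and (9), $|F_\Omega(h-h_0)|\le4e^{-2k}$ on $\mathcal D$. This proves the first bound.

*Step 3: the improved bound.* By (10), $G=F_{\Omega_0}(h-h_0)$ vanishes to order $k+1$ at zero. By (8), it is bounded by $e^{Ck}$ on the strip $|\operatorname{Im}\mu|_\infty\le\sqrt k$. Hence, throughout the strip,

$$
|G(\mu)|\le e^{Ck}\big(|\mu|_\infty/\sqrt k\big)^k .
$$

Inside $\mathcal D$ this follows from the Schwarz lemma along complex lines through zero. Outside $\mathcal D$ it is immediate.

If $0\preceq\Omega-\Omega_0\preceq(R/k)I$, then $F_\Omega(h-h_0)(\mu)=EG(\mu+\xi')$ with $\xi'\sim N(0,\Omega-\Omega_0)$. Gaussian moments give $E|\mu+\xi'|_\infty^k\le C^k$, which proves the second bound. Both bounds persist when $h$ is replaced by its real part. ∎

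**Lemma 3.** *Suppose Conditions A1 and A2 hold. For each $\tau\in\Theta$ there are functions $f=f^\tau$ and $f_{ij}=f^\tau_{ij}$ ($i\sim j$), not depending on $(\beta,\theta)$, such that $\|f\|_\infty\le e^{Ck}$, $Ef_{ij}^2\le e^{Ck}$ and*

$$
|Ef(y_i)-\mu_i|\le\rho(\tau),\qquad|Ef_{ij}-\mu_i\mu_j-\Sigma_{ij}|\le\rho(\tau).
$$

*Here $\rho(\tau)$ is defined in Section A.1.*

*Proof.* First consider a single observation, or a pair that shares some but not all of its random effects. The covariance $\Omega_\theta$ of the linear predictors has eigenvalues in $[\theta_-,2L\theta_+]$. Take

$$
\Omega_0=\Omega_\tau-(6L/k)I,\qquad s_-=\theta_-/2,\qquad s_+=2L\theta_+,\qquad R=\max(12L,B+1).
$$

For close $\tau$ we have $0\preceq\Omega_\theta-\Omega_0\preceq(R/k)I$.

Let $\bar\zeta=E\zeta_1$. When evaluated at $\eta+\zeta$, the polynomials

$$
w-\bar\zeta,\qquad(w-\bar\zeta)^2-\operatorname{Var}\zeta_1,\qquad(w_1-\bar\zeta)(w_2-\bar\zeta)
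$$

are unbiased for the required first moment, second moment and cross moment. Set them to zero outside $|w|_\infty\le k^2$. Since $Ee^{|\zeta_1|}\le1+K/(K-1)\le3$, the truncated functions are bounded by $Ck^4$, and their expectations change by at most $Ce^{-k^2/2}$. By (8), this also holds for complex $\mu$ with $|\mu|_\infty\le R$.

Apply Lemma 2, after scaling, and then Lemma 1. This defines $f$, $f_{ii}$ and $f_{ij}$. Their biases are at most $Ck^4e^{-k}$ in general. For close $\tau$ they are at most $e^{Ck}k^{-k/2}=n^{-2+o(1)}$.

Now suppose that $i\ne j$ share all their random effects, so $\eta_j-\eta_i=\mu_j-\mu_i$. Put $f_{ij}=f(y_i)\psi(y_j+1)$, where $\psi$ is the digamma function. Its second moment is at most $e^{Ck}$. The formula $\psi(y+1)-\psi(1)=\int_0^1\{1-(1-t)^y\}t^{-1}dt$ gives

$$
E\{\psi(y_j+1)\mid\eta\}=\eta_j+\mathrm E_1(e^{\eta_j}),\qquad \mathrm E_1(x)=\int_x^\infty\frac{e^{-t}}t\,dt\le\frac{e^{-x}}x .
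$$

Write $F(\mu_i)=Ef(y_i)$. Differentiating the Gaussian density gives

$$
E\{f(y_i)\eta_j\}=\mu_jF(\mu_i)+\Sigma_{ij}F'(\mu_i).
$$

The bias bounds for $F(\mu)-\mu$ hold on the complex disc of radius $B+1$. By Cauchy's estimate, they also hold for $F'(\mu_i)-1$.

It remains to bound the term containing $\mathrm E_1$. Put $b=e^{-2B}$ and $x=e^{\eta_i}$, so that $e^{\eta_j}\ge bx$. Then

$$
P(y_i\ge K\mid\eta)\le E\{y_i(1+b)^{y_i-K}\mid\eta\}=x(1+b)^{1-K}e^{bx}.
$$

Since $f$ vanishes below $K$,

$$
E|f(y_i)\mathrm E_1(e^{\eta_j})|\le\|f\|_\infty(1+b)^{1-K}/b\le e^{-ck^2}.
$$

All the biases are therefore at most $\rho(\tau)$ for large $n$. ∎

**Lemma 4.** *Suppose Condition A holds. Put $b_i=Ef^\tau(y_i)-\mu_i$ and $\Delta=b^\top A_lb$. Then $0\le\Delta\le mn\rho(\tau)^2$, and*

$$
|ES_l(\tau)-(J\theta)_l-\Delta|\le Cd\rho(\tau),\qquad\operatorname{Var}S_l(\tau)\le e^{Ck}(d+\Delta).
$$

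*Proof.* The matrix $A=A_l$ is positive semidefinite with norm at most $m$, which gives the bounds on $\Delta$. It also satisfies

$$
A\mu=0,\qquad\operatorname{tr}(A\Sigma)=(J\theta)_l,\qquad\operatorname{tr}A\le Md,\qquad\|A\|_F^2\le mMd .
$$

Each vertex of the graph $\sim$ has at most $Lm$ neighbours. Two sets of observations with no edge between them are independent. Lemma 3 therefore gives

$$
ES_l=(\mu+b)^\top A(\mu+b)+\operatorname{tr}(A\Sigma)+O\Big(\rho(\tau)\sum_{i\sim j}|A_{ij}|\Big).
$$

The claim about the mean follows from $|A_{ij}|\le(A_{ii}+A_{jj})/2$.

With $e_i=f(y_i)-Ef(y_i)$, write

$$
S_l=\Delta+2b^\top Ae+e^\top Ae+\sum_{i\sim j}A_{ij}\{f_{ij}-f(y_i)f(y_j)\}.
$$

The linear term has variance at most $e^{Ck}|Ab|^2\le me^{Ck}\Delta$. Each summand of the last term is correlated with boundedly many others, so that term has variance at most $e^{Ck}\|A\|_F^2$.

Finally, $\operatorname{Cov}(e_ie_j,e_se_t)$ vanishes unless two conditions hold: some edge joins $\{i,j\}$ to $\{s,t\}$, and each of the four indices is related by $\sim$ to one of the other three. In that case, each index lies within graph distance two of the opposite pair. Each pair therefore has boundedly many partners. The inequality $2|A_{ij}A_{st}|\le A_{ij}^2+A_{st}^2$ now gives $\operatorname{Var}(e^\top Ae)\le e^{Ck}\|A\|_F^2$. ∎

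### A.6. Lemmas for the Lower Bounds

We use the notation of Section A.2.

**Lemma 5.** *Consider $N$ strata of size $r$. Let $\nu$ be a finitely supported real signed measure of mass zero on $\mathcal M\cap\{|\mu|\le R\}$. Suppose that*

$$
\Big\|U-\int\Lambda_\mu\,d\nu\Big\|\le\varepsilon\le1,\qquad\varepsilon^2\sqrt N\ge r(1+\|\nu\|_{\mathrm{TV}}).
$$

*Put $\delta=c/(\varepsilon\sqrt N)$, where $c=c(R,\Theta)>0$ is sufficiently small. There are priors $G_0,G_1$ on $\mathcal M$ such that the laws of the data under $(G_0^N,\theta_0)$ and $(G_1^N,\theta_0+\delta)$ are within total variation distance $1/4$.*

*Proof.* For complex $z$ with $|z|\le\theta_0/4$, consider the ratio of the $N(\mu_i,\theta_0+z)$ density to the $N(0,\theta_0)$ density. It is holomorphic in $(\mu_i,z)$ as an $L^2$-valued function, has mean one, and equals one at the origin. Its squared norm is thus at most $1+C(\mu_i^2+|z|^2)$ for $|\mu_i|\le R$.

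Taking products and conditional expectations gives $\|\Lambda_{\mu,\theta_0+z}\|\le C$ for $|\mu|\le R$ and $|z|\le\theta_0/(4\sqrt r)$. Since $\delta\le c/r$, Cauchy's estimates yield

$$
\|\Lambda_{\mu,\theta_0+\delta}-\Lambda_\mu\|\le C\delta\sqrt r,\qquad\|\Lambda_{0,\theta_0+\delta}-1-\delta U\|\le C\delta^2r .
$$

Write $\nu=\nu^+-\nu^-$, where each part has mass $t$. By hypothesis $\delta r(1+t)\le c\varepsilon$. Let $G_0$ and $G_1$ be $\delta\nu^+$ and $\delta\nu^-$, respectively, each completed by an atom of mass $1-\delta t$ at zero.

The resulting stratum densities $q_0,q_1$, relative to $p_{0,\theta_0}$, satisfy $q_0\ge1/2$ and

$$
\|q_1-q_0\|\le\delta\Big\|U-\int\Lambda_\mu\,d\nu\Big\|+C\delta^2(r+t\sqrt r)\le C\delta\varepsilon .
$$

Their chi-squared divergence is at most $Cc^2/N$. The divergence between the $N$-fold products is at most $e^{Cc^2}-1$, which proves the claim for small $c$. ∎

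The next lemma is the source of the factor $\kappa_n^c$. Far to the left in the complex plane, the likelihood of a count is almost periodic.

**Lemma 6.** *For $a\ge0$,*

$$
\sup_y|\lambda_{-a+\mathrm i\pi}(y)-\lambda_{-a-\mathrm i\pi}(y)|\le Ce^{-a^2/(2\theta_0)}.
$$

*Proof.* Put $t_\pm=-a\pm\mathrm i\pi$. With the notation of (7) at $\theta=\theta_0$,

$$
p_0(y)\lambda_{t_\pm}(y)=\int P_y(u)\phi(u-t_\pm)\,du .
$$

For $u\ge0$ we have $|\phi(u-t_\pm)|\le Ce^{-a^2/(2\theta_0)}\phi(u)$. This half-line contributes at most $Ce^{-a^2/(2\theta_0)}p_0(y)$.

Move the integral over $u\le0$ to the half-line $\operatorname{Im}u=\pm\pi$. The new horizontal integral is

$$
\int_{-\infty}^0P_y(u\pm\mathrm i\pi)\phi(u+a)\,du .
$$

It is the same for both signs, because $P_y$ has period $2\pi\mathrm i$. On the vertical segments from $0$ to $\pm\mathrm i\pi$, we have $|P_y|\le e/y!$ and $|\phi(u-t_\pm)|\le Ce^{-a^2/(2\theta_0)}$. Inequality (7) completes the proof. ∎

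**Lemma 7.** *For $r\ge4$ and complex $t$ with $|t|\le\sqrt r$,*

$$
\Big\|\Psi(t)-r^{-1/2}\sum_{i\le r}\{\lambda_t(y_i)-1\}+t\,\Xi\Big\|\le Ce^{C|t|^2}r^{-1/2}.
$$

*In particular, $\|\Psi(t)\|\le Ce^{C|t|^2}$.*

*Proof.* Put $g_i=\lambda_t(y_i)-1$ and $h_i=\lambda_{-t/(r-1)}(y_i)-1$. These have mean zero, and

$$
\|g_i\|\le e^{|t|^2/(2\theta_0)},\qquad\|h_i\|\le C|t|/r,\qquad\|(r-1)h_i+t\lambda_0'(y_i)\|\le C|t|^2/r .
$$

Expanding $\Lambda_{tw_i}=(1+g_i)\prod_{j\ne i}(1+h_j)$ gives the orthogonal decomposition

$$
\sqrt r\,\Psi(t)=\sum_{\varnothing\ne I\subset\{1,\dots,r\}}\Big\{\sum_{i\in I}g_i\prod_{j\in I\setminus\{i\}}h_j+(r-|I|)\prod_{j\in I}h_j\Big\}.
$$

The singletons give the stated main terms, with an error of norm at most $C|t|^2/r$. The other sets contribute to $\|\Psi(t)\|^2$ at most

$$
(\|g_1\|+r\|h_1\|)^2\sum_{s\ge2}\frac{s^2}{s!}\big(r\|h_1\|^2\big)^{s-1}\le Ce^{C|t|^2}/r,
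$$

because $r\|h_1\|^2\le C|t|^2/r\le C$. ∎
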